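# Optimal Windows for Partial Equivariance: The Isodiametric Problem on Compact Lie Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially equivariant model respects only a fraction of a symmetry group. Petrache and Trivedi studied how large this fraction should be, and their approximation bound takes the retained transformations to form a set of least diameter for its measure. We ask what that set is. For every compact connected Lie group with a bi-invariant metric, and for compact symmetric spaces of any rank, we prove that geodesic balls uniquely maximize volume at every diameter below half the injectivity radius. Proper balls whose diameter exceeds the injectivity radius are never optimal, so this range is correct within a factor of two in all dimensions. For metrics invariant on one side only, and on every compact Riemannian manifold, small balls are optimal if and only if the local geodesic symmetries preserve volume. For the rotations of a rigid body, this means that two principal moments of inertia coincide. As a consequence we obtain the exact worst-case approximation error of the best window of given small measure.

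## 1 Introduction

Many learning tasks are symmetric only in part. A handwritten digit keeps its label under a small rotation, but may lose it under a half turn. Partially equivariant models therefore impose symmetry over a subset $X$ of a group $G$, which we call a *window*.

Petrache and Trivedi [1] analysed the size of the window. Their generalization bound improves with the fraction $\lambda=|X|/|G|$, while their approximation bound worsens with the diameter of $X$. They connect the two through an isodiametric inequality, $\operatorname{diam}X\ge C_G\lambda^{1/\dim G}$, and the proof of their Theorem 5.2 takes $X$ to be extremal for it. The extremal set is not identified. This leaves a question about the shape of the window:

> *Which subsets of a compact Lie group have the least diameter for their measure?*

A geodesic ball is the natural guess. The classical symmetrization proofs cannot confirm it, because groups such as $SU(3)$ have no reflections in hypersurfaces. The guess also turns out to be false for most invariant metrics on $SO(3)$, however small the ball.

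Our main contributions are the following.

- **Bi-invariant metrics.** On every compact symmetric space, balls are the unique optimal sets for diameters below half the injectivity radius, and they cease to be optimal above the injectivity radius (Theorem 4.3). On $SO(N)$ and $U(N)$ they are optimal for all radii below $60^\circ$, for every $N$.
- **General metrics.** On a compact or homogeneous Riemannian manifold, small balls are optimal exactly when the manifold is a D'Atri space (Theorem 4.4).
- **Approximation error.** In these ranges we compute the least worst-case approximation error over all windows of given measure (Theorem 5.2).

## 2 Related Work

Models with partial or approximate equivariance were proposed in [2, 3], among others. Exact sample complexity gains under full invariance were obtained in [4]. The trade-off of [1] has since been studied over subgroups of a cyclic group [5]. To our knowledge, the optimal shape of a window has not been considered.

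The isodiametric inequality is due to Bieberbach and Urysohn in Euclidean space, and to Schmidt [6] in spherical and hyperbolic space. Böröczky and Sagmeister [7] give a proof by two-point symmetrization. These are the closest earlier results. They cover $SU(2)$ and, by lifting small sets, $SO(3)$ and tori. In Carnot groups, Rigot [8] showed that balls need not be optimal.

The recent preprint [9] studies Riemannian isodiametric inequalities through coupled random walks. We know it only from excerpts, where the equality analysis concerns model balls, and we use nothing from it. By Theorem 4.3 and the strictness of Bishop's inequality, comparison with a constant-curvature model cannot give the sharp bound on a group such as $SU(3)$. We know of no earlier solution for such groups in any range of diameters.

D'Atri spaces are surveyed in [10]. They include all symmetric spaces and all naturally reductive homogeneous spaces [11]. We have not seen them characterized by the isodiametric property.

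Our analytic input is Fathi's symmetrized Talagrand inequality [12], the dual of the functional Santaló inequality. Transferring such inequalities with Caffarelli's contraction theorem [13] is an idea of Klartag [14], found independently by Barthe and Cordero-Erausquin. Lemma A.1 modifies that argument, as given in [12, Theorem 1.4], so that equality of means replaces symmetry. Santaló inequalities for other measures, and the choice of a centre by a fixed-point theorem, appear in Fradelizi and Meyer [15]. We also use Karcher's centre of mass [16].

## 3 Preliminaries

### 3.1 Learning on a window

**Windows.** Let $G$ be a compact connected Lie group with a left-invariant Riemannian metric. Inversion converts this to the right-invariant convention of [1]. A window is a nonempty compact set $X\subset G$. The inputs are the transforms $g\cdot x_0$, $g\in X$, of a reference input with trivial stabilizer, and we identify $g\cdot x_0$ with $g$.

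**Approximation error.** Let $\mathcal F_\epsilon(X)$ be the class of measurable $f:X\to\mathbb R$ with $|f(g)-f(g')|\le\epsilon$ for all $g,g'\in X$. Fix $L>0$ and set
$$
\mathsf{AppErr}_\epsilon(X):=\sup_{y^*,\,\mathcal D}\ \inf_{f\in\mathcal F_\epsilon(X)}\mathbb E_{g\sim\mathcal D}\,(f(g)-y^*(g))^2 .
$$
The supremum runs over $L$-Lipschitz targets $y^*:G\to\mathbb R$ and probability measures $\mathcal D$ on $X$.

### 3.2 Conditions on the metric

**Isodiametric sets.** Throughout, $M$ is a connected Riemannian manifold without boundary, of dimension $n\ge2$, which is compact or homogeneous. We write $|A|$ for volume and $B(o,r)$ for the closed ball. The injectivity and conjugate radii are $\operatorname{inj}M\le\operatorname{conj}M$. All sets are measurable. A set of diameter $D$ is *isodiametric* if no set of diameter at most $D$ has larger volume.

**D'Atri spaces.** Let $J_o(x)$ be the Jacobian of $\exp_o$ at $x\in T_oM$. We call $M$ a *D'Atri space* if there is $\delta>0$ such that $J_o(-x)=J_o(x)$ for all $o$ and all $|x|<\delta$. Equivalently, the local symmetries $\exp_o x\mapsto\exp_o(-x)$ preserve volume.

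## 4 Isodiametric bounds for invariant metrics

Our starting point is an elementary Euclidean observation. If $K\subset\mathbb R^n$ has diameter at most $2R$, then
$$-\langle x,y\rangle\le\tfrac14|x-y|^2\le R^2\qquad(x,y\in K),$$
wherever the origin lies. Placing the origin at the centroid, the Blaschke–Santaló inequality bounds the volume of $K$ by that of a ball of radius $R$.

The first inequality above has enough slack to survive curvature. The volume element is harder to handle, since it depends on direction. We compare it with the following family of weights. All proofs are in Appendix A.

**Proposition 4.1.** *Let $h:\mathbb R^n\to[0,\infty)$ be even, convex and homogeneous of degree two, and let $dm_h=(1+h(z))^{-(n+2)/2}dz$. Let $K$ be compact, of positive measure and star-shaped about $0$. Suppose that $R>0$ and*
$$\langle x,y\rangle\ge-R^2\quad(x,y\in K),\qquad \int_K z\,(1+h(z))^{-(n+3)/2}dz=0 .$$
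*Then $m_h(K)\le m_h(\{|z|\le R\})$.*

To choose $h$ on a manifold, put $\beta=10^{-3}$ and define, for unit $u\in T_oM$,
$$
c_o(t,u):=\frac{J_o(tu)^{-2/(n+2)}-1}{t^2},\qquad \chi(t):=(1+\beta t^4)^{2/(n+2)} .
$$

**Proposition 4.2.** *Suppose that $M$ has sectional curvature at most $1$ and $\operatorname{inj}M\ge\pi$. Let $0<r<\pi/4$, and assume the following for every $o\in M$.*

1. *The function $k_o(x):=|x|^2c_o(r,x/|x|)$ is even.*
2. *Away from the origin, $\frac12\nabla^2k_o\ge-0.06\,\mathrm{Id}$.*
3. *For each unit $u$, the function $t\mapsto\beta t^2+\chi(t)c_o(t,u)$ is strictly increasing on $(0,\pi/2)$.*

*Then for each $A$ with $\operatorname{diam}A\le2r$ there is $o\in M$ such that $|A|\le|B(o,r)|$, with equality only if $\overline A=B(o,r)$.*

### 4.1 Bi-invariant metrics

On symmetric spaces these conditions can be verified with constants independent of dimension and rank. Set
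$$D_M:=\min\{\tfrac23\operatorname{inj}M,\ \tfrac12\operatorname{conj}M\}\ \ge\ \tfrac12\operatorname{inj}M .$$

**Theorem 4.3.** *Let $M$ be a compact symmetric space, for example a compact connected Lie group with a bi-invariant metric.*

1. *If $0<D<D_M$ and $\operatorname{diam}A\le D$, then $|A|\le|B(o,D/2)|$. Equality forces $\overline A$ to be a ball of radius $D/2$.*
2. *If $\operatorname{inj}M<D<\operatorname{diam}M$, then balls of radius $D/2$ are not isodiametric.*

### 4.2 General metrics

After rescaling the metric, evenness of $J_o$ implies all the hypotheses of Proposition 4.2. Evenness is also necessary.

**Theorem 4.4.** *For compact or homogeneous $M$, the following are equivalent.*

1. *$M$ is a D'Atri space.*
2. *There is $r_0>0$ such that every ball of radius less than $r_0$ is isodiametric.*
3. *There is $r_0>0$ such that, for $0<r<r_0$, the closed isodiametric sets of diameter $2r$ are exactly the balls of radius $r$.*

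*If $M$ is homogeneous and not D'Atri, then for every sufficiently small $r>0$ some compact set has both smaller diameter and larger volume than $B(o,r)$.*

## 5 Approximation error of the optimal window

The worst-case error depends on the window only through its diameter.

**Proposition 5.1.** *Every window satisfies $\mathsf{AppErr}_\epsilon(X)=\frac14(L\operatorname{diam}X-\epsilon)_+^2$.*

For $0<\lambda<1$, define $r_\lambda$ by $|B(e,r_\lambda)|=\lambda|G|$.

**Theorem 5.2.** *If the metric on $G$ is bi-invariant and $2r_\lambda<D_G$, then*
$$
\min_{|X|\ge\lambda|G|}\mathsf{AppErr}_\epsilon(X)=\Big(Lr_\lambda-\frac\epsilon2\Big)_+^2 .
$$
*When this value is positive, the minimizers are exactly the translates of $B(e,r_\lambda)$. The same holds for every left-invariant D'Atri metric and all sufficiently small $\lambda$. For every other left-invariant metric and all sufficiently small $\lambda$, some window does strictly better whenever the right side is positive.*

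Since $r_\lambda$ is of order $\lambda^{1/\dim G}$, this has the form of the upper bound in [1, Theorem 5.2], now as an equality.

## 6 Discussion: Choosing the window

Apart from distortion constants of the action, the generalization bound of [1] sees the window only through $\lambda$. For a bi-invariant metric, Theorem 5.2 therefore reduces the search over small windows to the choice of a radius. The optimal window is an $\epsilon$-stabilizer in the sense of [1]: for $\epsilon>0$ and $f=(\epsilon/r)\,d(e,\cdot)$, one has $\mathsf{Stab}_\epsilon(f)=B(e,r)$.

A metric induced by data is usually invariant on one side only. For rotations of a point cloud, it is given by the inertia tensor. Small balls are then optimal precisely when two principal moments agree (Appendix B.2). For a generic cloud, it is suboptimal to keep just the rotations that are closest to the identity in this metric.

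## 7 Concluding Remarks

We have determined the invariant metrics for which small balls are optimal windows, and located within a factor of two the scale at which this fails for bi-invariant metrics. Three limitations remain.

- (*Intermediate diameters*) We do not decide optimality between $D_M$ and $\operatorname{inj}M$, and we do not identify the optimal sets when balls fail.
- (*Other distances*) The proof uses an inner product on tangent spaces, so it does not cover the operator norm.
- (*Global constraints*) Theorem 5.2 constrains the model within one window. The classes $\mathcal C_{\epsilon,\lambda}$ of [1] impose the constraint at every input, and we make no claim about the lower bound conjectured there for those classes.

## A Proofs

### A.1 Proof of Proposition 4.1

Let $\gamma$ be the standard Gaussian measure, and let $\operatorname{Ent}_\nu(\mu)=\int\log\frac{d\mu}{d\nu}\,d\mu$. We use two published results.

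- **Fathi [12, Theorem 1.1].** If $\mu_1,\mu_2$ are probability measures and $\mu_1$ is centred, then $W_2(\mu_1,\mu_2)^2\le2\operatorname{Ent}_\gamma(\mu_1)+2\operatorname{Ent}_\gamma(\mu_2)$.
- **Caffarelli [13].** If a probability measure $\nu$ has a log-concave density with respect to $\gamma$, then $\nu=T_\#\gamma$, where $T$ is the $1$-Lipschitz gradient of a convex function.

Like every $1$-Lipschitz gradient of a convex function, $T$ is cocoercive:
$$|Tx-Ty|^2\le\langle Tx-Ty,\,x-y\rangle.\tag{A.1}$$

**Lemma A.1.** *Let $\nu$ be as above. If $\mu_1,\mu_2$ have finite entropy relative to $\nu$ and the same mean, they admit a coupling $(V_1,V_2)$ with*
$$\mathbb E|V_1-V_2|^2\le2\operatorname{Ent}_\nu(\mu_1)+2\operatorname{Ent}_\nu(\mu_2).$$

*Proof.* Put $\tilde\mu_i=(\frac{d\mu_i}{d\nu}\circ T)\gamma$. Then $T_\#\tilde\mu_i=\mu_i$ and $\operatorname{Ent}_\gamma(\tilde\mu_i)=\operatorname{Ent}_\nu(\mu_i)$. In particular, $\tilde\mu_i$ has a finite second moment. Let $b_i$ be its mean.

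Centring $\tilde\mu_i$ lowers its entropy by $|b_i|^2/2$. Fathi's inequality therefore gives a coupling $(Y_1,Y_2)$ of $\tilde\mu_1,\tilde\mu_2$ with
$$\mathbb E|Y_1-Y_2-b_1+b_2|^2\le2\operatorname{Ent}_\nu(\mu_1)+2\operatorname{Ent}_\nu(\mu_2).$$
Let $V_i=TY_i$. By (A.1) and $\mathbb E(V_1-V_2)=0$,
$$\mathbb E|V_1-V_2|^2\le\mathbb E\langle V_1-V_2,\ Y_1-Y_2-b_1+b_2\rangle .$$
The Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Proposition 4.1.* Replacing $K$ by $K/R$ and $h$ by $R^2h$, we may take $R=1$. Let $\|\cdot\|_K\in[0,\infty]$ be the gauge of $K$, and put $f(x)=\frac12(|x|^2-\|x\|_K^2)$. When both gauges are finite, $-\langle x,y\rangle\le\|x\|_K\|y\|_K$. Hence, for all $x,y$,
$$f(x)+f(y)\le\tfrac12|x+y|^2.\tag{A.2}$$

Let $\nu$ be the probability measure proportional to $e^{-h/2}\gamma$. Set $Z=\int e^fd\nu$ and $\mu=e^f\nu/Z$, so that the density of $\mu$ is proportional to $e^{-(h(x)+\|x\|_K^2)/2}$. Since $K$ is bounded and has positive measure, $0<Z<\infty$ and $f\in L^1(\mu)$.

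For unit $u$, put $\rho=1/\|u\|_K$ and $a=h(u)+\rho^{-2}$. For $j\ge1$,
$$
\int_0^\infty t^{j-1}e^{-at^2/2}dt=C_j\,a^{-j/2},\qquad
\int_0^{\rho}\frac{t^{j-1}\,dt}{(1+h(u)t^2)^{(j+2)/2}}=\frac{a^{-j/2}}j .
$$
The second identity follows by differentiating in $\rho$. Now integrate over $u$. With $j=n+1$ and the factor $u$, the centring hypothesis says that $\mu$ has mean zero. With $j=n$, applied to $K$ and to the unit ball, we get $Z=m_h(K)/m_h(\{|z|\le1\})$.

Since $\nu$ is even, $\mu$ and its reflection have the same relative entropy $E=\int f\,d\mu-\log Z$. Both are centred. Lemma A.1 gives $V,V'$, each with law $\mu$, such that $\mathbb E|V+V'|^2\le4E$. By (A.2),
$$2E+2\log Z=\mathbb E[f(V)+f(V')]\le2E .$$
Thus $Z\le1$. ∎

### A.2 Proof of Proposition 4.2

Under the curvature and injectivity assumptions, every ball $B(p,s)$ with $s<\pi/2$ is geodesically convex, and $d(p,\cdot)^2$ is strictly convex on it. These are Whitehead's convexity theorem and the Hessian comparison theorem [17].

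#### A.2.1 A radial change of coordinates

For $0\le t\le\pi/2$ and unit $u\in T_oM$, define
$$
Q(t)=1-\frac{t^2}{16}-\beta t^4,\qquad \varphi(t)=\frac t{\sqrt{Q(t)}},\qquad z_o(\exp_o tu)=\varphi(t)u .
$$
Here $Q>0.83$ and $\varphi'=(1+\beta t^4)Q^{-3/2}>0$.

**Lemma A.2.** *If $p,q\in B(o,2r)$ and $d(p,q)\le2r$, then $\langle z_o(p),z_o(q)\rangle\ge-\varphi(r)^2$.*

*Proof.* Write $p=\exp_o(tu)$ and $q=\exp_o(t'v)$. We may assume that $t,t'>0$ and $\kappa:=-\langle u,v\rangle>0$. Put
$$a=\tan\tfrac t2\tan\tfrac{t'}2<1,\qquad b=\tan^2\tfrac r2<\tan^2\tfrac\pi8<\tfrac15 .$$

We first show that $\kappa a\le b$. By Rauch's theorem, the points of the unit sphere with the same normal coordinates as $p,q$ are at distance $\delta\le d(p,q)\le2r$. Their stereographic coordinates are $x=\tan(t/2)u$ and $y=\tan(t'/2)v$, so
$$
\tan^2\frac\delta2=\frac{|x-y|^2}{1+2\langle x,y\rangle+|x|^2|y|^2}\ge\frac{2(a+\kappa a)}{1-2\kappa a+a^2}.
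$$
Suppose $\kappa a>b$. Then $a>b$, and
$$
\tan^2\frac\delta2>\frac{2(a+b)}{1-2b+a^2}\ge\frac{4b}{(1-b)^2}=\tan^2r .
$$
The second inequality holds because
$$(a+b)(1-b)^2-2b(1-2b+a^2)=(a-b)\big[(1-b)^2-2b(a+b)\big],$$
and the bracket is at least $1-4b-b^2>0$. This contradicts $\delta\le2r$.

To pass from $\tan(t/2)$ to $\varphi$, consider
$$
\sigma(t):=\frac{d\log\varphi(t)}{d\log\tan(t/2)}=\frac{\sin t}t\cdot\frac{1+\beta t^4}{Q(t)} .
$$
In the variable $s=t^2<2.5$,
$$
\frac{d\log\sigma}{ds}\le-\frac16+2\beta s+\frac{1/16+2\beta s}{Q}\le-\frac16+0.005+\frac{0.0675}{0.83}<0 .
$$
So $\sigma$ decreases from $1$, and $\log\varphi$ is a concave function of $\log\tan(t/2)$. Bounding it by its tangent at $r$, and using $0<\sigma(r)\le1$ and $\kappa\le1$, we obtain
$$
\kappa\,\frac{\varphi(t)\varphi(t')}{\varphi(r)^2}\le\kappa\Big(\frac ab\Big)^{\sigma(r)}\le\Big(\frac{\kappa a}b\Big)^{\sigma(r)}\le1. \qquad∎
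$$

#### A.2.2 The comparison measure

Define
$$
H_o(t,u)=\frac1{16}+\frac{\chi(t)-1}{t^2}+\beta t^2+\chi(t)c_o(t,u).
$$
By the definition of $c_o$,
$$J_o(tu)=(1+\beta t^4)\big(Q(t)+t^2H_o(t,u)\big)^{-(n+2)/2}.\tag{A.3}$$
The function $s\mapsto(1+\beta s^2)^{2/(n+2)}$ is convex while $\beta s^2\le1$. Hence $(\chi(t)-1)/t^2$ is nonnegative and nondecreasing on $(0,\pi/2)$. By condition 3, $H_o$ is strictly increasing in $t$.

Let $h_o(x)=|x|^2H_o(r,x/|x|)$, with $h_o(0)=0$. It is $C^1$, and it is even by condition 1. By condition 2, away from the origin,
$$\tfrac12\nabla^2h_o\ge\big(\tfrac1{16}-0.06\,\chi(r)\big)\mathrm{Id}\ge0,$$
because $\chi(r)<1.001$. So $h_o$ is convex, and therefore nonnegative.

The pullback of $m_{h_o}$ under $tu\mapsto\varphi(t)u$ has Lebesgue density
$$
\Big(\frac{\varphi}{t}\Big)^{n-1}\varphi'\,\big(1+\varphi^2H_o(r,u)\big)^{-(n+2)/2}
=(1+\beta t^4)\big(Q(t)+t^2H_o(r,u)\big)^{-(n+2)/2}.
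$$
By (A.3), the pullback of $m_{h_o}$ under $z_o$ has the following density with respect to Riemannian volume:
$$
w_o(\exp_otu)=\left(\frac{Q(t)+t^2H_o(t,u)}{Q(t)+t^2H_o(r,u)}\right)^{(n+2)/2}.
$$
In particular,
$$w_o<1\ \text{ for }0<t<r,\qquad w_o>1\ \text{ for }r<t\le2r.\tag{A.4}$$

#### A.2.3 Choosing the centre

We may assume $|A|>0$. Let $C$ be the closed convex hull of $A$. For $p\in A$, convexity of balls gives $C\subset B(p,2r)$. Thus $A\subset B(q,2r)$ for every $q\in C$, and so $C\subset B(q,2r)$. Hence $\operatorname{diam}C\le2r$.

For $o\in C$, the set $K_o=z_o(C)$ is compact and star-shaped about $0$. Changing variables,
$$
\int_{K_o}z\,(1+h_o(z))^{-(n+3)/2}dz=\int_C\omega(o,p)\exp_o^{-1}(p)\,dp=:v(o),
$$
where
$$\omega(o,p)=w_o(p)\,Q(d(o,p))^{-1/2}\,(1+h_o(z_o(p)))^{-1/2}$$
is positive and continuous on $C\times C$.

Let $\Theta(o)$ be the minimizer over $q\in C$ of $\int_C\omega(o,p)\,d(q,p)^2dp$. It is unique by strict convexity. By compactness, $\Theta:C\to C$ is then continuous.

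Fix $p_0\in C$. Each point of $B(p_0,2r)$ is within distance $2r<\pi/2$ of $C$, so it has a unique nearest point in $C$, again by strict convexity. The nearest-point map is therefore continuous, and $C$ is a retract of a topological closed ball. By Brouwer's theorem, $\Theta$ has a fixed point $o$.

The first-order condition at this minimizer is $\langle v(o),\exp_o^{-1}p\rangle\le0$ for all $p\in C$. Integrating against $\omega(o,p)\,dp$ gives $|v(o)|^2\le0$. Thus $v(o)=0$.

#### A.2.4 Conclusion

Write $B=B(o,r)$. By Lemma A.2 and $v(o)=0$, Proposition 4.1 applies to $K_o$ with $R=\varphi(r)$. It gives $\int_Cw_o\le\int_Bw_o$. By (A.4),
$$
|B|-|C|\ \ge\ \int_B(1-w_o)-\int_C(1-w_o)\ =\ \int_{B\triangle C}|1-w_o|\ \ge\ 0 .
$$
Hence $|A|\le|C|\le|B|$.

If $|A|=|B|$, then $B\triangle C$ and $C\setminus A$ are null, so $B\subset\overline A$. Suppose $\overline A$ also contained a point $\exp_o(tu)$ with $r<t\le2r$. Since $t+r<\pi$, its distance from $\exp_o(-ru)\in\overline A$ would be $t+r>2r$. Therefore $\overline A=B$. ∎

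### A.3 Proof of Theorem 4.3

**Reduction to the universal cover.** Let $\operatorname{diam}A\le D<D_M$. Fix $p_0\in A$ and a lift $\tilde p_0$ to the universal cover $\widetilde M$. Distinct lifts of one point are at least $2\operatorname{inj}M>3D$ apart. So each $p\in A$ has a unique lift $\tilde p$ within distance $D$ of $\tilde p_0$.

For $p,q\in A$, a lift of $q$ at distance $d(p,q)$ from $\tilde p$ lies within $3D$ of $\tilde q$, and hence equals $\tilde q$. Thus lifting preserves the diameter and volume of $A$. Balls of radius $D/2$ project bijectively, so it suffices to prove part 1 on $\widetilde M$.

Rescale so that $\operatorname{conj}M\ge\pi$ and $r:=D/2<\pi/4$. In a simply connected symmetric space, the cut locus is the first conjugate locus [18]. Hence $\operatorname{inj}\widetilde M\ge\pi$.

**The volume element.** We drop the index $o$. The curvature operator $\mathcal R$ of a compact symmetric space is nonnegative. The Jacobi operator $R_x=R(\cdot,x)x$ therefore equals $S_x^*S_x$, where $S_xy=\mathcal R^{1/2}(x\wedge y)$ is linear in $x$. On a group one can take $S_x=\frac12\operatorname{ad}_x$.

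Let $s_1(x),\dots,s_n(x)$ be the singular values of $S_x$. Since curvature is parallel, the Jacobi equation gives
$$J(x)=\prod_i\frac{\sin s_i(x)}{s_i(x)} .$$
There are no conjugate points before distance $\pi$, so $s_i(x)\le|x|$. In particular, sectional curvature is at most $1$.

For $|s|<\pi$ we have $\log(s/\sin s)=\sum_{j\ge1}a_js^{2j}$ with all $a_j>0$. On $|x|<\pi$, set
$$
P:=J^{-2/(n+2)}-1=e^U-1,\qquad U(x)=\frac2{n+2}\sum_{j\ge1}a_j\operatorname{tr}R_x^j .
$$
We need two properties of $P$.

First, $0\le\operatorname{tr}R_x^j\le n|x|^{2j}$. Hence $P=\sum_{j\ge1}P_j$, where $P_j$ is a homogeneous polynomial of degree $2j$ and
$$0\le P_j(x)\le b_j|x|^{2j},\qquad\text{with }\ \Big(\frac t{\sin t}\Big)^2=1+\sum_{j\ge1}b_jt^{2j}.\tag{A.5}$$

Second, $\sqrt P$ is convex. Indeed, $(\operatorname{tr}R_x^j)^{1/2}$ is the $j$-th power of the Schatten $2j$-norm of $S_x$, so it is convex in $x$. The $\ell^2$-norm of a sequence of nonnegative convex functions is convex. Apply this first to $\sqrt U$, and then to $\sqrt P=\big(\sum_{j\ge1}(\sqrt U)^{2j}/j!\big)^{1/2}$. It follows that for every vector $\zeta$,
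$$\partial_\zeta^2P\ge0,\qquad(\partial_\zeta P)^2\le2P\,\partial_\zeta^2P.\tag{A.6}$$
At zeros of $P$, these inequalities hold because $P$ has a minimum there.

**Checking Proposition 4.2.** The function $c(t,u)=\sum_jP_j(u)t^{2j-2}$ is even in $u$, nonnegative, and nondecreasing in $t$. This gives conditions 1 and 3.

For condition 2, take a unit vector $u$ and write $\xi=su+\zeta$ with $\zeta\perp u$. The Hessian of $k(x)=|x|^2P(rx/|x|)/r^2$ in polar coordinates is
$$
\tfrac12\nabla^2k(u)[\xi,\xi]=\Big[\frac{s^2}{r^2}P+\frac sr\,\partial_\zeta P+\frac12\partial_\zeta^2P\Big]-\Big(\frac{\partial_uP}{2r}-\frac P{r^2}\Big)|\zeta|^2,
$$
with $P$ and its derivatives evaluated at $ru$. The square bracket is nonnegative by (A.6). By (A.5),
$$
\frac{\partial_uP}{2r}-\frac P{r^2}=\sum_j(j-1)P_j(u)r^{2j-2}\le\sum_j(j-1)b_jr^{2j-2}=\frac1{r^2}-\frac{r\cos r}{\sin^3r}.
$$
The last series increases with $r$. At $r=\pi/4$ it equals $16/\pi^2-\pi/2<0.051$. So condition 2 holds. All balls of a given radius have the same volume, and part 1 follows.

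**Failure above the injectivity radius.** Let $\operatorname{inj}M<2r<\operatorname{diam}M$. By homogeneity, $o$ is the midpoint of a minimizing segment of length $2r$, so $B=B(o,r)$ has diameter $2r$.

The cut distance is continuous on the connected unit sphere of $T_oM$, with minimum $\operatorname{inj}M$ and maximum $\operatorname{diam}M$. Choose $u$ whose cut distance lies in $(r,2r)$, and let $p=\exp_o(ru)$.

Suppose some $q\in B$ had $d(p,q)=2r$. The path from $p$ through $o$ to $q$ would be minimizing, and so would be the segment $\exp_o([-r,r]u)$. A transvection carries this segment to $\exp_o([0,2r]u)$, which is not minimizing. So no such $q$ exists.

By compactness, $B\cup B(p,\delta)$ has diameter $2r$ for small $\delta>0$. Since the cut distance of $u$ exceeds $r$, this set contains a nonempty open set disjoint from $B$. It therefore has larger volume. ∎

### A.4 Proof of Theorem 4.4

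**1 implies 3.** The function $J_o^{-2/(n+2)}-1$ is smooth and even near $0$, and vanishes at $0$. Hence $c_o(t,u)$ extends smoothly across $t=0$ and, for small $t$, is even in both $t$ and $u$. Its derivatives are bounded uniformly in $o$, by compactness or homogeneity.

Multiply all distances by a large number $\Lambda$. Then sectional curvature is at most $1$, the injectivity radius is at least $\pi$, and $c_o(t,u)$ is replaced by $\Lambda^{-2}c_o(t/\Lambda,u)$.

On $0<t<\pi/2$, the new $c_o$ is even in $u$. It and its first two $u$-derivatives are $O(\Lambda^{-2})$, so conditions 1 and 2 hold for all $r<\pi/4$ once $\Lambda$ is large. Evenness in $t$ gives $\partial_tc_o=O(\Lambda^{-4}t)$. Since $\chi'=O(t^3)$,
$$\partial_t\big(\beta t^2+\chi c_o\big)=\big(2\beta+O(\Lambda^{-2})\big)\,t>0 .$$
This is condition 3, so Proposition 4.2 applies.

It remains to compare different centres. The first variation of distance gives
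$$\nabla_o|B(o,r)|=r^{n-1}\int_{|u|=1}u\,J_o(ru)\,du=0 .$$
All balls of radius $r$ thus have the same volume. They have diameter $2r$, and statement 3 follows.

**3 implies 2** is immediate.

**2 implies 1.** Fix $o$ and $r<\frac12\operatorname{inj}M$. Suppose that the odd function $\psi(u)=J_o(ru)-J_o(-ru)$ is not identically zero on the unit sphere. We construct a set with smaller diameter and larger volume than $B(o,r)$.

Rescale so that sectional curvature is at least $-1$. Let $u,v$ be unit vectors at angle $\theta$. By Toponogov's hinge theorem [17],
$$
d\big(\exp_o\tfrac r2u,\ \exp_o(-\tfrac r2v)\big)\le2\operatorname{arsinh}\big(\sinh\tfrac r2\cos\tfrac\theta2\big)\le r-a|u-v|^2
$$
for some $a=a(r)>0$. The triangle inequality then gives
$$d(\exp_otu,\ \exp_o(-t'v))\le t+t'-a|u-v|^2\qquad(t,t'\ge r/2).\tag{A.7}$$

Let $\ell>0$ be a Lipschitz constant of $\psi$, and put $b=\ell^2/(4a)$. For small $\tau>0$, define
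$$A_\tau=\{\exp_o tu:\ |u|=1,\ 0\le t\le r+\tau\psi(u)-b\tau^2\}.$$
Take two points $\exp_otu$ and $\exp_o(-t'v)$ of $A_\tau$. If $\min(t,t')<r/2$, their distance is at most $3r/2+O(\tau)$. Otherwise, (A.7) and the oddness of $\psi$ bound it by
$$2r+\tau\ell|u-v|-a|u-v|^2-2b\tau^2\le2r-b\tau^2 .$$
So $\operatorname{diam}A_\tau<2r$. On the other hand,
$$
\frac d{d\tau}\Big|_{\tau=0}|A_\tau|=r^{n-1}\int\psi(u)J_o(ru)\,du=\frac{r^{n-1}}2\int\psi^2\,du>0 .
$$
Thus $B(o,r)$ is not isodiametric.

**The last assertion.** A homogeneous metric is real analytic. If it is not D'Atri, then $r\mapsto\int(J_o(ru)-J_o(-ru))^2du$ is analytic near $0$ and not identically zero. It is therefore positive for all small $r>0$, and the construction above applies at each such radius. ∎

### A.5 Proofs of the results of Section 5

*Proof of Proposition 5.1.* Let $D=\operatorname{diam}X$. The values of $y^*$ on $X$ lie in an interval of length $LD$. Clipping $y^*$ to the concentric interval of length $\epsilon$ gives a member of $\mathcal F_\epsilon(X)$ with uniform error at most $\frac12(LD-\epsilon)_+$.

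Conversely, take $g,g'\in X$ at distance $D$. Let $y^*=L\,d(g,\cdot)$, and let $\mathcal D$ be uniform on $\{g,g'\}$. The absolute errors of any $f\in\mathcal F_\epsilon(X)$ at these two points sum to at least $(LD-\epsilon)_+$. Their mean square is thus at least $\frac14(LD-\epsilon)_+^2$. ∎

*Proof of Theorem 5.2.* By Theorem 4.3, or Theorem 4.4 in the D'Atri case, a window with $|X|\ge|B(e,r_\lambda)|$ is either a ball of radius $r_\lambda$ or has diameter greater than $2r_\lambda$. If the metric is not D'Atri, the last assertion of Theorem 4.4 supplies an admissible window of diameter less than $2r_\lambda$. In each case, apply Proposition 5.1. ∎

## B Examples

### B.1 Orthogonal and unitary groups

Give $SO(N)$ the metric $|x|^2=\frac12\operatorname{tr}x^\top x$, and $U(N)$ the metric $|x|^2=\operatorname{tr}x^*x$. Then $d(e,g)^2=\sum_j\theta_j^2$, where the $\theta_j\in[-\pi,\pi]$ are the rotation angles or eigenphases of $g$.

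The injectivity radius is $\pi$. Every root has norm at most $\sqrt2$, so the conjugate radius is at least $\sqrt2\,\pi$. Hence $D_G=2\pi/3$. Up to translation, the window
$$\Big\{g:\ \sum_j\theta_j(g)^2\le r^2\Big\}$$
is the unique optimum for every $r<\pi/3$ and every $N$. It is not isodiametric when $\pi/2<r<\frac12\operatorname{diam}G$.

### B.2 Rotations of a point cloud

Let $x_1,\dots,x_m\in\mathbb R^3$ span at least a plane. The map $g\mapsto(gx_1,\dots,gx_m)$ induces a left-invariant metric on $SO(3)$. Its matrix is the inertia tensor, with principal moments $I_1,I_2,I_3$.

If two moments agree, the metric is naturally reductive [20], and hence D'Atri [11].

For the converse, use a Milnor frame $e_1,e_2,e_3$ [19]. Put $\alpha_i=I_i/\sqrt{I_1I_2I_3}$ and $\mu_i=\frac12(\alpha_1+\alpha_2+\alpha_3)-\alpha_i$. Then
$$\nabla_{e_i}e_j=\mu_i\,e_i\times e_j,\qquad\operatorname{Ric}=2\operatorname{diag}(\mu_2\mu_3,\ \mu_3\mu_1,\ \mu_1\mu_2).$$
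For a left-invariant field $u=\sum u_ie_i$, this gives
$$
(\nabla_u\operatorname{Ric})(u,u)=-2\operatorname{Ric}(\nabla_uu,u)=4(\mu_1-\mu_2)(\mu_2-\mu_3)(\mu_3-\mu_1)\,u_1u_2u_3 .
$$
The cubic term of $J_e(tu)$ is $-\frac{t^3}{12}(\nabla_u\operatorname{Ric})(u,u)$. When the three moments are distinct, this term is not identically zero, so $J_e$ is not even.

By Theorem 4.4, small balls are optimal windows if and only if at least two principal moments of the point cloud coincide.
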